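# The Optimal Approximation Exponent of Certifiably 1-Lipschitz Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz bound on a neural network is usually certified by making every layer nonexpansive in the Euclidean norm. Such networks were recently shown to be dense in the 1-Lipschitz functions. This leaves the quantitative question: *how large must a certified network be to reach a given accuracy?*

We answer it for residual ReLU networks, up to logarithmic factors, in every dimension $d\ge2$. For $d\ge3$, every 1-Lipschitz $f:[0,1]^d\to\mathbb R$ is uniformly $\varepsilon$-close to a network with $O(\varepsilon^{-d})$ nonzero parameters, all of whose layers are nonexpansive. For $d=2$ the bound is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. The certified constant is one, and no weights are shared. Conversely, some targets need $\Omega(\varepsilon^{-d}/\log(1/\varepsilon))$ parameters.

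The proof replaces $f$ by a finite sample on which the Lipschitz inequality holds with an additive margin. It then decomposes the squared distance that the network must remove into nonnegative pieces of bounded rank, and removes each piece at its own frequency.

## 1 Introduction

Robustness certificates and Wasserstein critics need networks whose Lipschitz constant is known. The usual solution is to compose layers that are each 1-Lipschitz in the Euclidean norm [15, 16]. Classical approximation arguments do not respect this constraint. They copy the input into many parallel subnetworks and add the results, and both operations expand Euclidean distances.

Anil, Lucas and Grosse [2] proved universality when the hidden layers are constrained in the $\ell^\infty$ norm, where copying is harmless. The Euclidean case remained open until the density theorems of Goujon [11] and of Murari, Furuya and Schönlieb [18]. To our knowledge, the optimal approximation rate under the Euclidean constraint has not been determined.

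We study the standard nonexpansive residual layers [15, 17, 20]
$$
z\longmapsto z-2W^\top\operatorname{ReLU}(Wz+b),\qquad \|W\|\le1,
$$
placed between affine input and output maps of spectral norm at most one. We call such a network *certified*. Its *size* is the number of nonzero weights and biases, summed over all layers.

**Theorem 1.1 (Approximation by Certified Networks).** *Let $d\ge3$ and $\varepsilon\in(0,1/2]$. For every 1-Lipschitz $f:[0,1]^d\to\mathbb R$ there is a certified network $\Phi$ of size at most $C_d\,\varepsilon^{-d}$ with*
$$
\max_{x\in[0,1]^d}|f(x)-\Phi(x)|\le\varepsilon .
$$
*For $d=2$ the same holds with size at most $C\varepsilon^{-2}\log^2(1/\varepsilon)$.*

For $d\ge3$, a certified network therefore needs only a constant times as many parameters as a table of the values of $f$ on an $\varepsilon$-grid. A counting argument shows that the exponent is optimal.

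**Theorem 1.2 (Optimality of the Exponent).** *For every $d\ge1$ and all small $\varepsilon$, some 1-Lipschitz function on $[0,1]^d$ cannot be approximated within $\varepsilon$ by any certified network of size less than $c_d\,\varepsilon^{-d}/\log(1/\varepsilon)$.*

### 1.1 Technical Contributions

Distances between hidden states can only decrease from layer to layer. If $f$ has slope one along a long segment, the whole network may lose only $O(\varepsilon)$ of that segment's length. Elsewhere, $f$ may have about $\varepsilon^{-d}$ independent small features, and on average we can spend only a constant number of neurons on each. Three steps reconcile these requirements.

**A sample with an additive margin.** We construct a finite set $X$ and labels $y$ such that $|y(x)-y(x')|\le|x-x'|-\varepsilon$ for $x\ne x'$. Every 1-Lipschitz function that nearly fits the labels is $O(\varepsilon)$-close to $f$ on the whole cube. Pairs at distance $\rho$ then have relative slack $\varepsilon/\rho$. Multiplying $f$ by $1-\varepsilon$ would give relative slack only $\varepsilon$.

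**Networks from decompositions of the defect.** To map $x$ to $y(x)$, the layers must remove the amount
$$
D(x,x')=|x-x'|^2-|y(x)-y(x')|^2
$$
from each squared distance. We show that a decomposition of $X\times X$ into combinatorial rectangles can be compiled into a sparse certified network. The decomposition may split and merge rectangles, and it stops where $D$ is constant up to a bounded factor. Rectangles on which $D$ is small need to be processed only rarely.

**A cover of the nearly tight pairs.** Between two separated cubes, the pairs on which $D$ is small can be classified by where their segment crosses a separating hyperplane. This gives a cover indexed by a $(d-1)$-dimensional net. The margin limits how fine that net has to be.

### 1.2 Further Results

**Critics and robust classifiers.** The same size suffices to compute every Wasserstein-1 distance on the cube, and to certify the optimal robustness radius for two classes, up to $O(\varepsilon)$ (Corollary 5.1).

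**Orthogonal MaxMin networks.** Our networks can be rewritten with MaxMin activations and orthogonal hidden matrices. The size bound then applies to the entries that differ from those of the identity (Corollary 5.2).

**Vector-valued targets.** The upper bound holds for maps into $\mathbb R^m$ with any fixed Lipschitz constant below one (Proposition 5.3).

### 1.3 Organization of the Paper

Section 2 reviews earlier work and Section 3 fixes definitions. Sections 4 and 5 state the main results and their consequences. Section 6 discusses their scope. Section 7 contains the proofs.

## 2 Related Literature

### 2.1 Certified Architectures and Their Density

Certified architectures include spectrally normalized networks [16], sorting networks [2], and residual layers derived from convex potentials [3, 15, 20]. Networks that are merely 1-Lipschitz as functions are known to be dense [9, 19], but those constructions give no layerwise Euclidean certificate.

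For residual networks, [17] proves scalar universality in two settings. One has an unconstrained input matrix, and the other has blockwise constraints of $\ell^\infty$ type. Density under purely Euclidean constraints, including vector-valued targets, is proved in [11, 18]. Depth requirements are studied in [8]. Our proofs do not use these results.

### 2.2 Rates Under Other Constraints

For sorting networks with $\ell^\infty$ constraints on the hidden layers, quantitative bounds appear in [10, 22]. Jiao, Wang and Yang [12] give rates in terms of a norm budget that grows with the accuracy. Shi, Chen, Huang and Wang [21] study regression under norm-product constraints. In our setting, the constraint is Euclidean and the budget equals the Lipschitz bound of the target class.

### 2.3 Origins of the Tools

Our compilation step adapts two ideas from quantum algorithms, due to Belovs and Yolcu [6] and to Belovs, Jeffery and Yolcu [5]. One is to analyze a computation as if a small input-dependent "catalyst" were present at the start. The other is to run different parts at different frequencies. Those works concern linear unitary maps, and we use the ideas for nonlinear nonexpansive ones.

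Interpolating squared distances in a higher-dimensional space is classical [1]. We also use well-separated pair decompositions [7], barycentric spanners [4], and McShane's extension formula [14]. The lower bound is a metric entropy argument in the manner of [13].

## 3 Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma(t)=\max\{t,0\}$, applied componentwise. Lipschitz constants refer to Euclidean norms. Logarithms are to base two. For $\varepsilon\in(0,1/2]$ put
$$
S_d(\varepsilon)=\begin{cases}\varepsilon^{-d},& d\ge3,\\ \varepsilon^{-2}\log^2(1/\varepsilon),& d=2.\end{cases}
$$
Unless stated otherwise, the constants $c,C>0$ depend only on $d$ and may change between occurrences.

### 3.2 Certified Residual Networks

**Definition 3.1 (Certified Network).** A certified network from $\mathbb R^d$ to $\mathbb R^m$ is a map
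$$
\Phi(x)=V\,(R_L\circ\dots\circ R_1)(Ex+b_0)+b_{L+1},\qquad R_l(z)=z-2W_l^\top\sigma(W_lz+b_l),
$$
with $\|E\|,\|V\|,\|W_l\|\le1$. Its *depth* is $L$, and its *width* is the dimension of the hidden state. Its *size* is the total number of nonzero entries of $E$, $V$, the $W_l$ and the $b_l$.

Every $R_l$ is 1-Lipschitz. Indeed, let $\zeta=\sigma(Wz+b)-\sigma(Wz'+b)$. Since $\sigma$ is nondecreasing and 1-Lipschitz, $|\zeta|^2\le\langle W(z-z'),\zeta\rangle$. Hence
$$
|R(z)-R(z')|^2=|z-z'|^2-4\langle W(z-z'),\zeta\rangle+4|W^\top\zeta|^2\le|z-z'|^2 .
$$

A *fold* is a one-neuron layer $z\mapsto z-2w\,\sigma(\langle w,z\rangle+b)$ with $|w|=1$. It reflects one side of a hyperplane onto the other. Replacing one coordinate by its absolute value is an example.

## 4 Main Results

### 4.1 Approximation Guarantees

**Theorem 4.1 (Approximation by Sparse Folds).** *Let $d\ge2$, let $\varepsilon\in(0,1/2]$, and let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz. There is a certified network $\Phi$ with $\max_{[0,1]^d}|f-\Phi|\le\varepsilon$ and the structure in Table 1.*

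| Feature | Description |
|---|---|
| Size, depth and width | each at most $C\,S_d(\varepsilon)$ |
| Input map | pads $x$ with zeros |
| Hidden layers | folds, each involving at most $C$ coordinates |
| Output map | reads one coordinate |

*Table 1: The network of Theorem 4.1.*

The theorem follows from a result on finite data. We say that labels $y:X\to\mathbb R$ have *margin* $\varepsilon$ if
$$
|y(x)-y(x')|\le|x-x'|-\varepsilon\qquad\text{for all distinct }x,x'\in X .
$$

**Theorem 4.2 (Fitting Data with a Margin).** *Let $d\ge2$ and $0<\eta\le\varepsilon\le1/2$. Let $X\subset[0,1]^d$ be finite and nonempty, and let $y:X\to\mathbb R$ have margin $\varepsilon$. There is a certified network $\Phi$ with $\max_X|\Phi-y|\le\eta$, whose size, depth and width are at most*
$$
C\,(\varepsilon/\eta)^2\,S_d(\varepsilon).
$$
*Its input map, hidden layers and output map are as in Table 1.*

### 4.2 Lower Bound

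**Theorem 4.3 (Necessary Size).** *For every $d\ge1$ there are $c,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that every 1-Lipschitz function on $[0,1]^d$ is uniformly $\varepsilon$-close to a certified network of size at most $S$. Then $S\ge c\,\varepsilon^{-d}/\log(1/\varepsilon)$.*

The architecture may depend on the target, and the biases may be arbitrarily large.

## 5 Implications of Theorem 4.1

Throughout this section, $d\ge2$ and $\varepsilon\in(0,1/2]$.

**Corollary 5.1 (Wasserstein Critics and Certified Radii).** *Let $\mathcal N$ be the class of scalar certified networks of size at most $C\,S_d(\varepsilon)$, with $C$ as in Theorem 4.1.*

1. *For all probability measures $\mu,\nu$ on $[0,1]^d$,*
$$
\mathcal W_1(\mu,\nu)-2\varepsilon\le\sup_{\Phi\in\mathcal N}\int\Phi\,d(\mu-\nu)\le\mathcal W_1(\mu,\nu).
$$
2. *If nonempty compact sets $A_+,A_-\subset[0,1]^d$ are at distance $2r$, then some $\Phi\in\mathcal N$ satisfies $\pm\Phi\ge r-\varepsilon$ on $A_\pm$.*

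In the second statement, the sign of $\Phi$ is certified against all perturbations of norm less than $r-\varepsilon$. No classifier is robust on both sets at a radius above $r$.

The MaxMin activation replaces each coordinate pair $(z_{2i-1},z_{2i})$ by its maximum and its minimum.

**Corollary 5.2 (Orthogonal MaxMin Networks).** *On $[0,1]^d$, the network of Theorem 4.1 equals a feedforward MaxMin network with orthogonal hidden matrices and with first and last matrices of spectral norm one. In total, the hidden matrices differ from the identity in $O(S_d(\varepsilon))$ entries, and $O(S_d(\varepsilon))$ other parameters are nonzero.*

**Proposition 5.3 (Vector-Valued Strict Contractions).** *Let $\gamma\in(0,1)$. Every $(1-\gamma)$-Lipschitz map $[0,1]^d\to\mathbb R^m$ is uniformly $\varepsilon$-close to a certified network of size at most $C_{d,m,\gamma}\,S_d(\varepsilon)$.*

## 6 Discussion

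### 6.1 Comparison with Unconstrained Networks

Let $e_d(S)$ be the worst-case error of size-$S$ certified networks over the 1-Lipschitz functions on the cube. For $d\ge3$ and large $S$, our results give
$$
c\,(S\log S)^{-1/d}\le e_d(S)\le C\,S^{-1/d}.
$$
Yarotsky [23] showed that unconstrained ReLU networks attain the rate $S^{-1/d}$ with weights that depend continuously on the target, and the rate $S^{-2/d}$ by bit extraction. Certified networks therefore retain the first rate, but cannot obtain the polynomial gain of bit extraction.

### 6.2 What Remains Open

The upper and lower bounds on the size differ by one logarithm for $d\ge3$ and by three for $d=2$. We do not match the lower bound for $d=1$. The constants grow quickly with $d$.

We do not obtain the optimal exponent for vector-valued maps of Lipschitz constant exactly one, because the margin construction uses the order of $\mathbb R$. Finally, the residual identity path has no parameters. Corollary 5.2 accordingly does not count the identity entries of a plain feedforward network.

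## 7 Proofs

### 7.1 Additional Notation

Fix a finite nonempty $X\subset\mathbb R^d$ and labels $y:X\to\mathbb R^m$. For a map $Z$ on $X$, write $\delta Z(x,x')=Z(x)-Z(x')$. The *defect* is
$$
D(x,x')=|x-x'|^2-|y(x)-y(x')|^2,
$$
and we assume $D\ge0$. It is symmetric and vanishes on the diagonal. Expanding the squares shows that, as a matrix, it has rank at most $d+m+2$.

A *rectangle* is a set $A\times B$ with $A,B\subset X$. Empty rectangles are always discarded.

### 7.2 Computational Lemmata

In this subsection, constants depend only on $d$, $m$ and a parameter $\Lambda\ge1$.

**Lemma 7.1 (Congruent Configurations).** *If $Z,Z':X\to\mathbb R^k$ satisfy $|\delta Z|=|\delta Z'|$, then a composition of at most $3(k+1)$ folds maps $Z(x)$ to $Z'(x)$ for every $x\in X$.*

*Proof.* The correspondence extends to an isometry of $\mathbb R^k$, which is a product of at most $k+1$ hyperplane reflections. It remains to implement one reflection, in $\langle w,z\rangle=\tau$ with $|w|=1$, on a finite set.

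This reflection is the composition of the reflections in the parallel hyperplanes at levels $T$, $3T$ and $2T+\tau$. For large $T$, the current points lie on one side of each of these three hyperplanes. Each of the three reflections therefore agrees with a fold on those points. ∎

Call a rectangle $Q$ *balanced* if $\max_QD\le\Lambda\min_QD$. This includes the case $D\equiv0$ on $Q$.

**Lemma 7.2 (Factoring the Defect on a Rectangle).** *Let $Q=A\times B$, let $D\le h$ on $Q$, and let $\kappa>0$. There are $k\le C$ and maps $a,b:X\to\mathbb R^k$ such that*
$$
\langle a(x),b(x')\rangle=\tfrac12D(x,x')\mathbf 1_Q(x,x'),\qquad |a|^2\le Ch\kappa\,\mathbf 1_A,\qquad |b|^2\le Ch\kappa^{-1}\mathbf 1_B .
$$
*If $Q$ is balanced, all coordinates of $a$ and $b$ can be taken nonnegative.*

*Proof.* We may assume $h=\max_QD>0$. The rows $D(x,\cdot)|_B$, for $x\in A$, span a space of dimension $r\le d+m+2$. Choose $r$ rows, indexed by $x_1,\dots,x_r$, whose determinant in this space has maximal absolute value. By Cramer's rule,
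$$
D(x,x')=\langle\alpha(x),\beta(x')\rangle\quad\text{on }Q,
$$
where $\alpha(x)\in[-1,1]^r$ and $\beta(x')=(D(x_i,x'))_{i\le r}\in[0,h]^r$. Take $a=\sqrt{h\kappa}\,\alpha$ and $b=\beta/(2\sqrt{h\kappa})$, extended by zero.

Now let $Q$ be balanced, and consider the grid $(r\Lambda)^{-1}\mathbb Z^r$. Write $\alpha(x)=\sum_gp_g(x)\,g$ as a convex combination of the corners of a grid cube containing it. As $x$ ranges over $A$, at most $(4r\Lambda+1)^r$ corners are used. If $g$ is used by $x$, then for every $x'\in B$,
$$
|\langle g,\beta(x')\rangle-D(x,x')|\le h/\Lambda\le D(x,x').
$$
Thus $\langle g,\beta(x')\rangle\in[0,2h]$. The factorization $D(x,x')=\sum_gp_g(x)\langle g,\beta(x')\rangle$ is therefore nonnegative, and we rescale it as before. ∎

**Definition 7.3 (Rectangle Circuit).** A *$\Lambda$-circuit* is a finite directed acyclic graph with a distinguished root and with all degrees at most $\Lambda$. Each edge $e$ is labelled by a rectangle $A_e\times B_e$. We require the following.

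1. The root has no incoming edges, and its outgoing labels partition $X\times X$.
2. At every other vertex with outgoing edges, the incoming labels and the outgoing labels are two partitions of the same set.
3. Every vertex without outgoing edges, called a *sink*, has exactly one incoming edge, and its label is balanced.

Suppose each edge comes with a bound $h_e\ge\max_{A_e\times B_e}D$ and a number $\kappa_e>0$. Its *load* at $x$ is
$$
\ell_e(x)=h_e\big(\kappa_e\mathbf 1_{A_e}(x)+\kappa_e^{-1}\mathbf 1_{B_e}(x)\big).
$$

**Proposition 7.4 (From Circuits to Networks).** *Given a $\Lambda$-circuit and positive integers $(n_e)$, there is a certified network $\Phi$ of size, depth and width at most $C\sum_en_e$ such that*
$$
|\Phi(x)-y(x)|^2\le C\sum_e\frac{\ell_e(x)}{n_e}\qquad\text{for all }x\in X .
$$
*It pads the input with zeros, applies folds involving at most $C$ coordinates each, and reads $m$ coordinates.*

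*Proof.* **Step 1: Kernels.** Apply Lemma 7.2 to each edge to obtain $a_e,b_e$. Use the nonnegative version on edges that enter sinks. Since $D$ vanishes on the diagonal, $\langle a_e(x),b_e(x)\rangle=0$ for every $x$. Hence the kernel $K_e=-\langle\delta a_e,\delta b_e\rangle$ satisfies
$$
K_e(x,x')=\langle a_e(x),b_e(x')\rangle+\langle a_e(x'),b_e(x)\rangle
=\tfrac12D(x,x')\,(\mathbf 1_{A_e\times B_e}+\mathbf 1_{B_e\times A_e})(x,x').
$$
By Definition 7.3,
$$
\sum_{e\text{ out}}K_e=D\ \text{ at the root},\qquad
\sum_{e\text{ out}}K_e=\sum_{e\text{ in}}K_e\ \text{ at every other non-sink.}\tag{1}
$$
On an edge entering a sink, $a_e(x)$ and $b_e(x)$ are nonnegative and orthogonal, so they have disjoint supports. Therefore
$$
\operatorname{abs}(a_e-b_e)=a_e+b_e,\tag{2}
$$
where $\operatorname{abs}$ acts coordinatewise.

**Step 2: Schedule.** Let $N_v$ be the largest $n_e$ among the edges incident to $v$. Then $\sum_vN_v\le2\sum_en_e$. Give each vertex a counter $\theta_v$, initially zero. To *fire* $v$ is to increase $\theta_v$ by $1/N_v$.

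Fire $v$ at the times $1/N_v,2/N_v,\dots,1$, breaking ties between vertices arbitrarily. After any firing at time $t$, every counter satisfies $t-1/N_v\le\theta_v\le t$. So for each edge $e$ from $u$ to $v$, the difference $q_e=\theta_u-\theta_v$ always satisfies
$$
|q_e|\le\max\{1/N_u,1/N_v\}\le\lambda_e,\qquad\text{where }\lambda_e=1/n_e .
$$

**Step 3: Ideal states.** To the current counters we associate a map $Z$ on $X$ with the following blocks of coordinates:

- a main block $\big(\sqrt{1-\theta_{\rm root}}\,x,\ \sqrt{\theta_{\rm root}}\,y(x)\big)$;
- for each edge, a block $Z_e=\tfrac12\big(\sqrt{\lambda_e+q_e}\,(a_e-b_e),\ \sqrt{\lambda_e-q_e}\,(a_e+b_e)\big)$;
- a scratch block of bounded dimension, equal to zero.

Expanding the squares gives
$$
|\delta Z|^2=|x-x'|^2-\theta_{\rm root}D+\sum_eq_eK_e+\sum_e\frac{\lambda_e}2\big(|\delta a_e|^2+|\delta b_e|^2\big).\tag{3}
$$

**Step 4: Implementing a firing.** Suppose first that $v$ is not a sink. Firing $v$ raises $q_e$ by $1/N_v$ on outgoing edges and lowers it by $1/N_v$ on incoming edges. By (1), the right side of (3) is unchanged.

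Only the blocks of the incident edges change, together with the main block if $v$ is the root. On these boundedly many coordinates, the old and new configurations thus have the same distances. Lemma 7.1 implements the change with at most $C$ folds on these coordinates.

Now let $v$ be a sink with incoming edge $e$, and put $\tau=1/N_v$. We drop the subscript $e$ and perform three operations.

1. Rotate the first half of $Z_e$ against the scratch block, so that the two become $\tfrac12\sqrt{\lambda+q-\tau}\,(a-b)$ and $\tfrac12\sqrt\tau\,(a-b)$. Step 2 guarantees $\lambda+q-\tau\ge0$.
2. Take absolute values in the scratch block. By (2), it becomes $\tfrac12\sqrt\tau\,(a+b)$.
3. Rotate the scratch block into the second half of $Z_e$. That half becomes $\tfrac12\sqrt{\lambda-q+\tau}\,(a+b)$, and the scratch block returns to zero.

The result is the ideal state with $q$ replaced by $q-\tau$, as required. The rotations do not depend on $x$. By Lemma 7.1, the three operations again use at most $C$ folds on at most $C$ coordinates.

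**Step 5: Starting from the actual input.** Let $R$ be the composition of all these folds, and let $V$ read the last $m$ coordinates of the main block. Let $Z^0$ be the initial ideal state. Since $\theta_{\rm root}=1$ at the end, $VR(Z^0(x))=y(x)$ on $X$.

Put $Ex=(x,0,\dots,0)$ and $\Phi=V\circ R\circ E$. The vectors $Ex$ and $Z^0(x)$ differ only in the edge blocks, where initially $q_e=0$. The map $V\circ R$ is 1-Lipschitz on the whole hidden space, so
$$
|\Phi(x)-y(x)|^2\le|Ex-Z^0(x)|^2=\sum_e\frac{|a_e(x)|^2+|b_e(x)|^2}{2n_e}\le C\sum_e\frac{\ell_e(x)}{n_e}.
$$
There are at most $2\sum_en_e$ firings, and each edge contributes at most $C$ coordinates. This gives the bounds on size, depth and width. ∎

### 7.3 Samples with an Additive Margin

**Lemma 7.5 (A Sample with a Margin Determines the Target).** *Let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz and let $\varepsilon>0$. There are a finite nonempty $X\subset[0,1]^d$ and labels $y$ with margin $\varepsilon$ such that every 1-Lipschitz $\Phi$ with $\max_X|\Phi-y|\le\varepsilon$ satisfies $\max_{[0,1]^d}|\Phi-f|\le6\varepsilon$.*

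*Proof.* Define
$$
g(x,x')=|x-x'|-f(x)+f(x')\ge0 .
$$
It satisfies $g(x,x'')\le g(x,x')+g(x',x'')$. Let $G$ be a maximal subset of the cube with pairwise distances at least $\varepsilon$.

**The sample.** Go through $G$ in order of decreasing $f$. Keep $x$ unless a previously kept point $z$ has $g(z,x)<2\varepsilon$. Call the kept set $X^+$.

For each $x\in G$ there is then $z\in X^+$, possibly $x$ itself, with $g(z,x)<2\varepsilon$. If $z$ was kept before $z'$, then $f(z)\ge f(z')$, and so $g(z',z)\ge g(z,z')\ge2\varepsilon$. Thus $g\ge2\varepsilon$ on all ordered pairs of distinct points of $X^+$.

The same procedure for $-f$ gives a set $X^-$. Again $g\ge2\varepsilon$ on its pairs of distinct points, and for each $x\in G$ there is $z\in X^-$ with $g(x,z)<2\varepsilon$. Put $X=X^+\cup X^-$.

**The labels.** In the complete graph on $X$, give the edge $\{x,x'\}$ the length $|x-x'|-\varepsilon\ge0$. Let $d_\varepsilon$ be the shortest-path pseudometric, and define
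$$
y(x)=\min_{z\in X}\big(f(z)+d_\varepsilon(x,z)\big).
$$
For $x\ne x'$ we have $|y(x)-y(x')|\le d_\varepsilon(x,x')\le|x-x'|-\varepsilon$, so $y$ has margin $\varepsilon$. Clearly $y\le f$ on $X$.

The minimum is attained along a simple path $x=x_0,\dots,x_k$, and
$$
y(x)=f(x)+\sum_{i=1}^k\big(g(x_{i-1},x_i)-\varepsilon\big).
$$
Among any three consecutive vertices, two lie in $X^+$ or two lie in $X^-$. By nonnegativity and the triangle inequality for $g$, any two consecutive steps contribute at least $2\varepsilon$ to $\sum_ig(x_{i-1},x_i)$. Hence
$$
y(x)\ge f(x)+2\varepsilon\lfloor k/2\rfloor-k\varepsilon\ge f(x)-\varepsilon .
$$

**The error.** We now have $f-2\varepsilon\le\Phi\le f+\varepsilon$ on $X$. For $x\in G$, choose $z^\pm\in X^\pm$ with $g(z^+,x)<2\varepsilon$ and $g(x,z^-)<2\varepsilon$. Then
$$
\Phi(x)\ge f(z^+)-2\varepsilon-|z^+-x|=f(x)-g(z^+,x)-2\varepsilon\ge f(x)-4\varepsilon,
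$$
$$
\Phi(x)\le f(z^-)+\varepsilon+|x-z^-|=f(x)+g(x,z^-)+\varepsilon\le f(x)+3\varepsilon .
$$
Every point of the cube is within $\varepsilon$ of $G$, and $\Phi-f$ is 2-Lipschitz. The bound $6\varepsilon$ follows. ∎

### 7.4 Circuits for Data with a Margin

**Proposition 7.6 (A Multiscale Circuit).** *Let $X\subset[0,1]^d$ and let $y:X\to\mathbb R$ have margin $\varepsilon\le1/2$. There is a $\Lambda$-circuit, with $\Lambda$ depending only on $d$, and there are numbers $h_e,\kappa_e$ with the following property. The edges are partitioned into classes $\mathcal E_{\rho,t}$, indexed by*
$$
\rho\in\{2,1,\tfrac12,\dots\},\qquad t\in\{1,\tfrac13,\tfrac19,\dots\},\qquad \rho t^2\ge c\,\varepsilon,\tag{4}
$$
*such that*
$$
\#\mathcal E_{\rho,t}\le C\rho^{-d}t^{-(d-1)},\qquad
\max_{x\in X}\sum_{e\in\mathcal E_{\rho,t}}\ell_e(x)\le C\rho^2t^{\,2-3(d-1)/4}.\tag{5}
$$

*Proof.* Extend $y$ to the 1-Lipschitz function $F(z)=\min_{x\in X}(y(x)+|x-z|)$ on $\mathbb R^d$. Put
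$$
s(x,x')=|x-x'|-|y(x)-y(x')| .
$$
Off the diagonal, $s\ge\varepsilon$. In particular, distinct points of $X$ are at distance at least $\varepsilon$.

**Step 1: Separating the pairs.** We use half-open dyadic subcubes of $[0,2)^d$. An ordered pair $(I,J)$ of cubes of side $\rho$ represents the rectangle $(I\cap X)\times(J\cap X)$. Call the pair *adjacent* if the closures of $I$ and $J$ meet, and *separated* otherwise.

The root is the pair of side $2$. An adjacent pair with $2\sqrt d\,\rho\ge\varepsilon$ has an edge to each of its at most $4^d$ pairs of subcubes of side $\rho/2$, labelled by the corresponding rectangle. An adjacent pair with $2\sqrt d\,\rho<\varepsilon$ contains only diagonal elements of $X\times X$. There $D\equiv0$, and we make it a sink.

All sides that occur satisfy $\rho\ge\varepsilon/(4\sqrt d)$. At most $C\rho^{-d}$ pairs of side $\rho$ occur, and each point lies in a cube of at most $C$ of them.

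In Steps 2 to 5 we continue the circuit below a fixed separated pair $(I,J)$ of side $\rho$.

**Step 2: Crossing points.** The parents of $I$ and $J$ are adjacent, so $I\cup J$ lies in a closed cube $\Omega$ of side $4\rho$. In some coordinate direction, $I$ and $J$ are separated by a gap of width at least $\rho$. Let $H$ be the intersection of $\Omega$ with the hyperplane bisecting this gap.

For $x\in I\cap X$ and $x'\in J\cap X$ we have $\rho\le|x-x'|\le4\sqrt d\,\rho$. Since $D=s\cdot(|x-x'|+|y(x)-y(x')|)$,
$$
\rho\,s\le D\le8\sqrt d\,\rho\,s .\tag{6}
$$

The segment $[x,x']$ meets $H$ in one point $\pi=\pi(x,x')$. Define the detour $\Delta(z)=|x-z|+|z-x'|-|x-x'|$. We claim that
$$
c\,\frac{|z-\pi|^2}{\rho}\le\Delta(z)\le2\,\frac{|z-\pi|^2}{\rho}\qquad\text{for }z\in H.\tag{7}
$$

To see this, let $v$ be a unit vector parallel to $H$. The second derivative of $z\mapsto|x-z|$ in direction $v$ is $(1-\langle u,v\rangle^2)/|x-z|$, where $u=(z-x)/|z-x|$. We have $\rho/2\le|x-z|\le4\sqrt d\,\rho$, and the component of $u$ normal to $H$ has absolute value at least $1/(8\sqrt d)$. So this second derivative lies in $[c/\rho,2/\rho]$. The same holds for $x'$. Since $\Delta$ and its gradient vanish at $\pi$, Taylor's formula on the convex set $H$ gives (7).

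**Step 3: Tubes.** Put $t_j=3^{-j}$. For $j\ge1$, let $G_j$ be a maximal $\rho t_j$-separated subset of $H$, so that $\#G_j\le Ct_j^{-(d-1)}$. For $z\in G_j$ and $\xi\in\{-1,1\}$, define the nonnegative functions
$$
\alpha(x)=|x-z|-\xi\,(y(x)-F(z)),\qquad \beta(x')=|z-x'|-\xi\,(F(z)-y(x')).
$$
The *tube* of level $j$ with centre $z$ and sign $\xi$ is the rectangle
$$
\{x\in I\cap X:\alpha(x)\le3\rho t_j^2\}\times\{x'\in J\cap X:\beta(x')\le3\rho t_j^2\}.
$$
At level $0$ there is a single tube, $(I\cap X)\times(J\cap X)$, with an arbitrary centre in $H$. Let $U_j$ be the union of the tubes of level $j$.

We have $\alpha(x)+\beta(x')\ge\Delta(z)+s(x,x')$, with equality for one choice of $\xi$. Together with (7), this gives two implications for $(x,x')\in U_0$:
$$
s(x,x')\le\rho t_j^2\quad\Longrightarrow\quad(x,x')\in U_j,\tag{8}
$$
$$
(x,x')\text{ lies in a level-}j\text{ tube with centre }z\quad\Longrightarrow\quad s(x,x')\le C\rho t_j^2\ \text{ and }\ |z-\pi|\le C\rho t_j.\tag{9}
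$$
Both are trivial for $j=0$. For (8) with $j\ge1$, take $z\in G_j$ within $\rho t_j$ of $\pi$ and the sign that gives equality. Then $\alpha+\beta\le3\rho t_j^2$, and both terms are nonnegative. For (9) with $j\ge1$, use $\Delta(z)+s\le6\rho t_j^2$.

We record three consequences.

- $U_{j+1}\subset U_j$. Indeed, $s\le6\rho t_{j+1}^2\le\rho t_j^2$ on $U_{j+1}$, and (8) applies.
- $U_j$ is empty unless $\rho t_j^2\ge c\,\varepsilon$, by (9) and the margin.
- A tube meets at most $C$ tubes of its own level and the two neighbouring levels. Indeed, by (9), the centres of such tubes are within $C\rho t_j$ of its centre, and the nets are separated.

**Step 4: Cells.** Order the tubes of each level. Let $T=A\times B$ be a tube of level $j$, and list the at most $C$ tubes of levels $j$ and $j+1$ that meet it. Partition $A$ according to membership in their first factors, and $B$ according to membership in their second factors.

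This splits $T$ into at most $C$ rectangles. Each is contained in, or disjoint from, every tube of levels $j$ and $j+1$. Keep those that are not contained in an earlier tube of level $j$, and call them the *cells of $T$*.

The cells of level $j$ partition $U_j$. Each is contained in $U_{j+1}$ or disjoint from it. Make every cell a vertex, and add the following edges.

- From $(I,J)$ to each cell $Q$ of level $0$, add an edge labelled $Q$.
- From a level-$j$ cell $Q\subset U_{j+1}$ to each level-$(j+1)$ cell $Q'$ that meets it, add an edge labelled $Q\cap Q'$.
- From a level-$j$ cell $Q$ disjoint from $U_{j+1}$ to a new sink, add an edge labelled $Q$.

Since the sets $U_j$ are nested, the incoming labels and the outgoing labels of a cell both partition that cell. The degrees are bounded, and only finitely many levels occur.

On a cell leading to a sink, (8) and (9) give $\rho t_j^2/9<s\le C\rho t_j^2$. By (6), this cell is balanced once $\Lambda$ is large enough in terms of $d$. We have therefore built a $\Lambda$-circuit.

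Assign each edge leaving a level-$j$ cell to the class $\mathcal E_{\rho,t_j}$. There are at most $C$ such edges per tube, and their labels lie inside that tube. By (6) and (9) we may take $h_e=C\rho^2t_j^2$.

**Step 5: Balancing the loads.** Fix $j$ and put $N=t_j^{-(d-1)}$. There are at most $CN$ tubes of level $j$. Each pair $(x,x')$ lies in at most $C$ of them, although a single point may lie in a factor of many.

Start with all these tubes unmarked. While some $x$ lies in the first factor of more than $\sqrt N$ unmarked tubes, mark those tubes. This process stops after at most $C\sqrt N$ rounds.

At the end, each point lies in the first factor of at most $\sqrt N$ unmarked tubes. Also, each point $x'$ lies in the second factor of at most $C\sqrt N$ marked tubes. Indeed, among the tubes marked in the round of $x$, those with $x'$ in their second factor all contain $(x,x')$, so there are at most $C$ per round.

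For the edges leaving the cells of a tube, set $\kappa_e=N^{-1/4}$ if the tube is marked and $\kappa_e=N^{1/4}$ otherwise. The total load of these edges at any point is at most
$$
C\rho^2t_j^2\big(N\cdot N^{-1/4}+\sqrt N\cdot N^{1/4}\big)\le C\rho^2t_j^2N^{3/4}.
$$

**Step 6: Counting.** It remains to classify the edges entering a pair of cubes of side $\rho$, and those from a separated pair of side $\rho$ to its level-$0$ cells. Put them in $\mathcal E_{\rho,1}$, with $h_e=16d\rho^2$ and $\kappa_e=1$. There are at most $C$ of them per pair.

Summing over the pairs of side $\rho$, with the two counts from Step 1, gives (5). The range (4) follows from Steps 1 and 3. ∎

### 7.5 Proof of the Main Result

*Proof of Theorem 4.2.* Take the circuit of Proposition 7.6. For $(\rho,t)$ in the range (4), put
$$
M_{\rho,t}=\rho^{-d}t^{-(d-1)},\qquad P_{\rho,t}=\rho^2t^{\,2-3(d-1)/4},
$$
and let
$$
\Gamma=\sum_{\rho,t}\sqrt{M_{\rho,t}P_{\rho,t}}=\sum_{\rho,t}\rho^{1-d/2}\,t^{(15-7d)/8}.
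$$
Apply Proposition 7.4 with
$$
n_e=\Big\lceil C_0\,\Gamma\,\eta^{-2}\sqrt{P_{\rho,t}/M_{\rho,t}}\,\Big\rceil\qquad\text{for }e\in\mathcal E_{\rho,t}.
$$
By (5), the squared error at every point of $X$ is at most
$$
\frac{C\eta^2}{C_0\Gamma}\sum_{\rho,t}\sqrt{M_{\rho,t}P_{\rho,t}}=\frac C{C_0}\,\eta^2 .
$$
We choose $C_0$, depending only on $d$, so that this is at most $\eta^2$. The size, depth and width are then at most
$$
C\sum_en_e\le C\sum_{\rho,t}M_{\rho,t}+C\,\Gamma^2\eta^{-2}.\tag{10}
$$

The sums run over geometric sequences with $\rho\ge c\varepsilon$ and $t\ge\sqrt{c\varepsilon/\rho}$. Since $d\ge2$,
$$
\sum_{\rho,t}M_{\rho,t}\le C\sum_\rho\rho^{-d}(\rho/\varepsilon)^{(d-1)/2}=C\varepsilon^{-d}\sum_\rho(\varepsilon/\rho)^{(d+1)/2}\le C\varepsilon^{-d}.
$$

For $d=2$, the terms of $\Gamma$ equal $t^{1/8}$. Each scale $\rho$ contributes at most a constant, so $\Gamma\le C\log(1/\varepsilon)$.

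For $d\ge3$, the exponent of $t$ is negative, and the smallest $t$ dominates. Thus
$$
\Gamma\le C\sum_\rho\rho^{1-d/2}(\rho/\varepsilon)^{(7d-15)/16}
=C\varepsilon^{1-d/2}\sum_\rho(\varepsilon/\rho)^{(d-1)/16}\le C\varepsilon^{1-d/2}.
$$

In both cases $\Gamma^2\le C\varepsilon^2S_d(\varepsilon)$. Since $\eta\le\varepsilon$, the bound (10) is at most $C(\varepsilon/\eta)^2S_d(\varepsilon)$. ∎

*Proof of Theorems 4.1 and 1.1.* Apply Lemma 7.5 with $\varepsilon/6$ in place of $\varepsilon$. Apply Theorem 4.2 to the resulting sample, with margin and accuracy both equal to $\varepsilon/6$. The network is 1-Lipschitz, so by Lemma 7.5 it is within $\varepsilon$ of $f$ on the cube. Finally, $S_d(\varepsilon/6)\le C\,S_d(\varepsilon)$. ∎

### 7.6 Proof of the Lower Bound

*Proof of Theorems 4.3 and 1.2.* We may assume that $S$ is an integer with $2\le S\le\varepsilon^{-d}$.

**Step 1: Bounding the parameters.** Let $\Phi$ have size at most $S$. Delete zero rows of the $W_l$, empty layers, and hidden coordinates touched by no weight. At most $S$ neurons, $S$ layers and $S$ hidden coordinates remain.

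Let $z_l(x)$ be the state after layer $l$. The centred state $z_l(x)-z_l(0)$ has norm at most $\sqrt d$ on the cube. It starts at $Ex$ and evolves by
$$
\widetilde R_l(z)=z-2W_l^\top\big(\sigma(W_lz+\beta_l)-\sigma(\beta_l)\big),\qquad\beta_l=W_lz_{l-1}(0)+b_l .
$$
Clipping each entry of $\beta_l$ to $[-\sqrt d,\sqrt d]$ does not change $\widetilde R_l(z)$ for $|z|\le\sqrt d$. On the cube, $\Phi-\Phi(0)$ is therefore described by one of at most $(CS)^{CS}$ sparsity patterns and by at most $2S$ numbers in $[-\sqrt d,\sqrt d]$.

**Step 2: Stability.** Consider two such descriptions with the same pattern, whose numbers differ by at most $\tau$. Corresponding matrices and vectors differ in norm by at most $S\tau$. Corresponding centred layers then differ by at most $8\sqrt d\,S\tau$ on the ball $|z|\le\sqrt d$.

All centred layers are nonexpansive and fix the origin, so they preserve this ball. Replacing the maps one at a time shows that the two centred outputs differ by at most $10\sqrt d\,S^2\tau$ on the cube.

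Take $\tau=\varepsilon/(10\sqrt d\,S^2)$. The functions $\Phi-\Phi(0)$ are then covered by at most $(CS/\varepsilon)^{CS}$ sets of uniform diameter at most $\varepsilon$.

**Step 3: Packing.** Place $M=\lfloor1/(12\varepsilon)\rfloor^d$ disjoint open balls of radius $6\varepsilon$ in the cube, with centres $x_1,\dots,x_M$. For $A\subset\{1,\dots,M\}$, let
$$
f_A(x)=\sum_{i\in A}\sigma(6\varepsilon-|x-x_i|).
$$
These $2^M$ functions are 1-Lipschitz, vanish at the origin, and are at mutual uniform distance $6\varepsilon$.

If $\Phi_A$ is within $\varepsilon$ of $f_A$, then $\Phi_A-\Phi_A(0)$ is within $2\varepsilon$ of $f_A$. The centred approximants are thus at mutual distance at least $2\varepsilon$. Step 2 gives $2^M\le(CS/\varepsilon)^{CS}$. Since $S\le\varepsilon^{-d}$, it follows that $M\le CS\log(1/\varepsilon)$. ∎

### 7.7 Proofs of the Implications

*Proof of Corollary 5.1.* By Kantorovich–Rubinstein duality, $\mathcal W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$. Replacing $f$ by its approximant from Theorem 4.1 changes the integral by at most $2\varepsilon$. This proves the first statement.

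For the second, approximate $f=\frac12\big(\operatorname{dist}(\cdot,A_-)-\operatorname{dist}(\cdot,A_+)\big)$. This function is 1-Lipschitz and satisfies $\pm f\ge r$ on $A_\pm$. ∎

*Proof of Corollary 5.2.* Make the width even by adding a coordinate if necessary. The map $\mathsf M$ that replaces $(z_1,z_2)$ by its maximum and minimum is the fold with normal $v=(-1,1,0,\dots,0)/\sqrt2$ and bias zero.

A fold with normal $w$ and bias $b$ equals $T^{-1}\circ\mathsf M\circ T$, where $T(z)=O(z+bw)$ and $O$ is orthogonal with $Ow=v$. We choose $O$ to act only on the support of $w$ and the first two coordinates.

All hidden states arising from the cube are bounded. Choose a vector $o$ with $o_1=o_2=0$ and with $o_{2i-1}-o_{2i}$ sufficiently large for every $i\ge2$. Then $\mathsf M(z)=\operatorname{MaxMin}(z+o)-o$ on all states that occur.

The affine map between consecutive activations is now $z\mapsto T_{l+1}T_l^{-1}(z-o)+o$. It is an isometry and acts as the identity outside at most $C$ coordinates. The first and last affine maps have spectral norm one and $O(S_d(\varepsilon))$ nonzero parameters. ∎

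*Proof of Proposition 5.3.* Here constants depend on $d$, $m$ and $\gamma$. Let $X$ be a maximal $\varepsilon/3$-separated subset of the cube, and let $y$ be the restriction of the target to $X$. Carry out Step 1 of the proof of Proposition 7.6 with $\varepsilon/3$ in place of $\varepsilon$.

On a separated pair of side $\rho$,
$$
\gamma\rho^2\le\big(1-(1-\gamma)^2\big)|x-x'|^2\le D(x,x')\le16d\rho^2 .
$$
So every separated pair is balanced when $\Lambda\ge16d/\gamma$, and we make it a sink. With $h_e=16d\rho^2$ and $\kappa_e=1$ on the edges entering pairs of side $\rho$, the resulting circuit satisfies (4) and (5), using only the classes with $t=1$.

The computation in the proof of Theorem 4.2 gives a certified network of size at most $C\,S_d(\varepsilon)$ with error at most $\varepsilon/3$ on $X$. The network and the target are both 1-Lipschitz, so the error on the cube is at most $\varepsilon$. ∎
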